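\documentclass[12pt,a4paper]{amsart}
\usepackage[T1]{fontenc}
\usepackage[centering]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[shortlabels]{enumitem}

\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\F}{\mathbb F}
\newcommand{\Prob}{\mathbb P}
\newcommand{\E}{\mathbb E}
\newcommand{\cA}{\mathcal A}
\newcommand{\cE}{\mathcal E}
\newcommand{\cG}{\mathcal G}
\newcommand{\cR}{\mathcal R}
\newcommand{\Tfp}{T_{\mathrm{fp}}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\sh}{sh}

\title[The tails of one-stage group testing]
{The tails of one-stage group testing: false positives without an outbreak}
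\author{Claude}
\date{Autonomous unpublished manuscript}
\keywords{Group testing, multipools, COMP, large deviations, Reed--Solomon codes, graceful failure}

\begin{document}

\begin{abstract}
In a multipool, every item enters $m$ pools of size $q$ and no two items meet twice. These conditions fix the expected number of false positives of the COMP decoder. It has been suggested that this number is heavy tailed, and that a flood of positive results can be read as the sign of an outbreak.

We ask how heavy the tail is and whether it depends on the multipool. For noiseless tests, fixed $m\ge3$, large pools and low prevalence, we bound the probability of $b$ excess false positives with the optimal constant in the exponent. When $b$ and the prevalence scale as powers of $q$, Reed--Solomon multipools have the heaviest possible tail, $\exp(-b^{1/2+o(1)})$, whichever field and slopes are used. We also find the power of $b$ in the lightest possible tail and construct multipools which attain it. For $m\ge5$, non-commuting slopes improve on the power $1/2$ even with exactly $q^2$ items.

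As a consequence, a flood of moderate size in a Reed--Solomon multipool typically comes with no excess of infections. In other multipools with the same parameters, it certifies an outbreak.
\end{abstract}

\maketitle

\section{Introduction}

Group testing finds the few infected items of a large sample by testing pools of items. In its one-stage form, all pools are fixed in advance. The COMP decoder clears every item which lies in a negative pool and flags the others. With noiseless tests its only errors are false positives, that is, healthy items all of whose pools contain an infected item.

Schumacher and T\"aufer \cite{ST20} analysed this decoder on the \emph{multipools} of \cite{Tau20}. They showed that sensitivity, specificity and the expected number of errors depend on the design only through its parameters. By these measures, all multipools with the same parameters are equally good.

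In this article we ask whether they are also equally good when it comes to rare, large failures. They are not. We determine the heaviest and the lightest tail that the number of false positives can have, and we show that the standard algebraic construction always produces the heaviest one.

\subsection{Motivation: graceful failure}

It is observed in \cite{ST20} that the number of false positives appears to be heavy tailed. The explanation offered there is that the number of infected items occasionally passes a threshold, after which the decoder flags a large part of the sample. Such a \emph{graceful failure} would still be useful, because it points to an outbreak. To support this use, \cite{ST20} bounds the variance and points to the need for higher moments.

A flood of positive results can also have a second cause. A small number of infected items may happen to sit at positions in the design from which they shadow many healthy ones. Whether the flood says anything about the prevalence depends on which of the two causes is more likely. This is a question about large deviations.

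\subsection{Non-adaptive designs and upper tails}

The multipools constructed in \cite{ST20} consist of lines in a plane over a finite field. They come from Reed--Solomon codes \cite{KS64} and include the two-dimensional Shifted Transversal Design \cite{Thi06}. Exact recovery with Reed--Solomon designs is studied in \cite{IKWO19,TS26}, and average error counts of random regular designs in \cite{TTS22,BLPC25}. We are not aware of earlier work on how the upper tail of the number of false positives depends on the design.

The closest probabilistic results concern arithmetic progressions in random sets. There, Warnke \cite{War17} found the order of the logarithmic upper tail, and Harel, Mousset and Samotij \cite{HMS22} found its constant. We use the high moment argument of \cite{JOR04} in the form given in \cite{HMS22}. The main theorem of \cite{HMS22} covers situations in which the tail is comparable to the probability of one planted set. Ours is not of this kind, since the same pools can be made positive by very many sets of items. We therefore count sets of pools, by a sampling argument in the style of the container method.

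The largest number of items which a given number of positive pools can flag is a list recovery problem, see \cite{LS25,HS26} for recent bounds for linear codes. Subfields are a known obstruction \cite{GR06}. For general slopes we adapt the sets with small sums of dilates from \cite{KL06} and a product trick as in \cite{KT99}. Our last construction follows an idea of Li and Zhong \cite{LZ23}, who combined dimension expanders with the polynomial Freiman--Ruzsa theorem to build condensers.

\subsection{Tail measures of non-adaptive group testing}

For a given multipool we study:
\begin{itemize}
\item the probability $P_b$ that the number of false positives exceeds its mean by at least $b$,
\item the \emph{tail exponent} $\tau$, defined by $P_b=\exp(-b^\tau)$,
\item the number of infected items, given that at least $b$ items are flagged.
\end{itemize}
Table~\ref{tab} shows that these measures separate designs with identical error rates.

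\begin{table}[ht]
\begin{tabular}{l|c|c}
 & Reed--Solomon & Theorem~\ref{thm:exponents}(c)\\ \hline
expected number of infected items & $q^{0.6}$ & $q^{0.6}$\\
expected number of false positives & $q^{0.4}$ & $q^{0.4}$\\
$-\log P_b$ for $b=q$ & $q^{0.5}$ & $q^{0.75}$\\
infected items, given $q$ or more flagged & $q^{0.6}$ & at least $q^{0.75}$
\end{tabular}
\medskip
\caption{Two multipools with the same parameters: $q^{2+o(1)}$ items, pool size $q$ and four pools per item, at prevalence $q^{-1.4}$. Factors $q^{o(1)}$ are omitted.}
\label{tab}
\end{table}

Section~\ref{sec:results} fixes the notation and states the results. Sections~\ref{sec:upper} and~\ref{sec:lower} contain the upper and lower bounds on $P_b$ which hold for all multipools. Section~\ref{sec:designs} treats the particular constructions.

\section{Notation and results}\label{sec:results}

\subsection{Notation}

There are $n$ items. Each of them belongs to the set $X$ of infected items independently with probability $\rho$, the \emph{prevalence}. A pool is a set of items, and it tests positive if and only if it meets $X$.

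\begin{definition}
A family of pools is an \emph{$(n,q,m)$-multipool} if
\begin{enumerate}[(M1)]
\item every pool contains $q$ items,
\item every item lies in $m$ pools,
\item two items share at most one pool.
\end{enumerate}
It is \emph{layered} if it splits into $m$ partitions of the items, called \emph{layers}.
\end{definition}

A multipool has $t=nm/q$ pools, and two pools share at most one item.

\begin{definition}
Let $Q\ge q$ be a prime power, and let $S,M\subseteq\F_Q$ with $|S|=q$ and $|M|=m$. The \emph{Reed--Solomon multipool} with slopes $M$ has the items $S\times\F_Q$ and the pools
\[
\Pi_{a,c}=\{(x,ax+c)\mid x\in S\},\qquad a\in M,\ c\in\F_Q .
\]
If $Q=q$, we also allow the slope $\infty$, whose pools are the vertical lines.
\end{definition}

These are layered $(qQ,q,m)$-multipools. They include both constructions of \cite[Section~5]{ST20}.

For a set $Z$ of items and an item $j$, let $h_Z(j)$ be the number of pools through $j$ which meet $Z\setminus\{j\}$. The \emph{shadow} of $Z$ is $\sh(Z)=\{j\mid h_Z(j)=m\}$. A set of pools \emph{spans} an item if it contains all $m$ pools of that item. The numbers of false positive and of all positive results of COMP are
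\[
\Tfp=|\sh(X)\setminus X|\qquad\text{and}\qquad T=|X|+\Tfp .
\]
By (M3), an item is shadowed with probability $\xi^m$, where $\xi=1-(1-\rho)^{q-1}$. We write
\[
\mu=\E[\Tfp]=n(1-\rho)\xi^m,\qquad \lambda=\rho q,\qquad P_b=\Prob(\Tfp\ge\mu+b).
\]

Throughout, $m\ge3$ and $\delta>0$ are fixed, and we consider sequences of multipools with $q\to\infty$. Our general assumption is
\begin{equation}\label{eq:R}
\lambda\to0\qquad\text{and}\qquad\max\{\delta\mu,\log^3(1/\lambda)\}\le b\le q^2 .
\end{equation}
The first condition says that most pools are negative, which for fixed $m$ is necessary for the specificity to tend to one. A special case of \eqref{eq:R} is the \emph{polynomial regime}
\begin{equation}\label{eq:P}
n=q^{2+o(1)},\qquad\lambda=q^{-\alpha+o(1)},\qquad b=q^{\beta+o(1)},\qquad b\ge\delta\mu,
\end{equation}
with fixed $\alpha>0$ and $0<\beta<2$. Logarithms are natural. Implicit constants may depend on all fixed parameters, and inequalities are meant for large $q$.

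\subsection{Results}

We begin with the heaviest tail that a multipool can have.

\begin{theorem}\label{thm:sharp}
Assume \eqref{eq:R}. In every multipool,
\begin{equation}\label{eq:sharp}
P_b\le\exp\Bigl(-\bigl(\kappa-o(1)\bigr)\sqrt b\,\log\frac1{\rho\sqrt b}\Bigr)
\end{equation}
with $\kappa=\sqrt{1-1/m}$. In layered multipools, \eqref{eq:sharp} holds with $\kappa=1$. The second constant is optimal for every $m$, and the first is optimal whenever $m$ is a prime power.
\end{theorem}

\begin{remark}
The constant $1$ is approached by Reed--Solomon multipools whose slopes lie in a small subfield. For instance, let $q=Q=16$ and $M=\F_4$. Three infected items never cause a false positive, but the four items $\{0\}\times\F_4$ cause twelve.

Prime fields have similar patterns. Let $q=Q$ be prime and $M=\{0,\dots,m-1\}$, and let $z\le q$ be a multiple of $m-1$. The $z$ consecutive items $(0,0),\dots,(0,z-1)$ flag every $(x,y)$ with integers $0\le y<z$ and $0\le y-(m-1)x<z$. This gives at least $z^2/(m-1)-z$ false positives.
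\end{remark}

One might hope to avoid such patterns by a better choice of the slopes. The next theorem shows that this is impossible, and that other multipools do avoid them.

\begin{theorem}\label{thm:exponents}
Assume \eqref{eq:P}, define $\tau$ by $P_b=\exp(-b^\tau)$, and put
\[
\tau^*=\min\Bigl\{1,\ \frac{m-2+\beta}{m\beta}\Bigr\}>\frac12 .
\]
\begin{enumerate}[(a)]
\item In every multipool, $1/2-o(1)\le\tau\le\tau^*+o(1)$.
\item In Reed--Solomon multipools, $\tau\to1/2$ for every choice of the fields, the sets $S$ and the slopes.
\item For large $q$ and every integer $Q\ge8mq$ there is a layered $(qQ,q,m)$-multipool, not depending on $\rho$ or $b$, such that $\tau\to\tau^*$ for these multipools.
\end{enumerate}
\end{theorem}

\begin{remark}
The two terms in $\tau^*$ correspond to two causes of false positives which no multipool can exclude. One consists of $b$ separate coincidences. The other is an outbreak with about $q(b/q^2)^{1/m}$ infected items. If $Q$ is a prime power, the multipool in (c) has the same parameters as a Reed--Solomon multipool. The two then use the same number of tests and have the same sensitivity and specificity.
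\end{remark}

We can now say what a flood of positive results means. In the following range, $b$ is much larger than $\E[T]$ and much smaller than $(\rho n)^2$.

\begin{corollary}\label{cor:alarm}
Assume \eqref{eq:P} with $\max\{1-\alpha,2-m\alpha\}<\beta<2-2\alpha$.
\begin{enumerate}[(a)]
\item In Reed--Solomon multipools, conditionally on $T\ge b$, the ratio $|X|/(\rho n)$ tends to $1$ in probability.
\item In the multipools of Theorem~\ref{thm:exponents}(c), $T\ge b$ implies $|X|\ge b^{\tau^*-o(1)}$. This exceeds $\rho n$ by a positive power of $q$.
\end{enumerate}
\end{corollary}

The proof of Theorem~\ref{thm:exponents}(b) uses that the slopes commute. If we replace them by matrices, the exponent improves without leaving the case $n=q^2$.

\begin{theorem}\label{thm:nets}
Let $m\ge5$ and fix a prime $p\ge m^2$. For all large powers $q$ of $p$ there is a layered $(q^2,q,m)$-multipool such that these multipools satisfy $\liminf\tau>1/2$ in every regime \eqref{eq:P}.
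\end{theorem}

\begin{remark}
We do not determine whether $\tau^*$ can be attained with $n=q^2$ exactly. The multipools of Theorems~\ref{thm:exponents}(c) and~\ref{thm:nets} are obtained by random choices. Like the variance bounds of \cite{ST20}, our results concern noiseless tests, and we do not treat multiplicities $m$ which grow with $q$.
\end{remark}

\section{Bounding the tail from above}\label{sec:upper}

In this section we prove \eqref{eq:sharp}. We assume \eqref{eq:R} and abbreviate
\[
s=\sqrt b,\qquad L=\log\frac1{\rho s}=\log\frac1\lambda+\log\frac qs .
\]
Every pool meets $q(m-1)$ other pools, so $n=tq/m\ge q^2/2$. Moreover, $\xi\le\lambda$ and $\xi\sim\lambda$. Hence $b\ge\delta\mu$ gives
\begin{equation}\label{eq:basic1}
q^2\lambda^m\le2n\lambda^m=O(b).
\end{equation}
Together with \eqref{eq:R}, this yields
\begin{equation}\label{eq:basic2}
\begin{gathered}
\log\frac1\lambda\le L\le\Bigl(1+\frac m2\Bigr)\log\frac1\lambda+O(1),\qquad L=O(s^{2/3}),\\
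n/b\le e^{O(L)},\qquad\log t=O(L+\log s).
\end{gathered}
\end{equation}

For a fixed set $Z$ of items, let
\[
F(Z)=\E|\sh(X\cup Z)|=\sum_j\xi^{m-h_Z(j)} .
\]
This function is increasing in $Z$. The first lemma adapts the moment argument of \cite{JOR04,HMS22}.

\begin{lemma}\label{lem:seed}
Let $0<\eps<1$ and $\ell\in\mathbb N$. Let $\cG$ be the event that $F(Z)\le\mu+(1-\eps)b$ for all $Z\subseteq X$ with $|Z|\le m\ell$. Then
\[
\Prob(\{\Tfp\ge\mu+b\}\cap\cG)\le\exp\Bigl(-\frac{\eps\delta}{1+\delta}\,\ell\Bigr).
\]
\end{lemma}

\begin{proof}
Put $y=\mu+(1-\eps)b$ and $U=|\sh(X)|\ge\Tfp$, and order the items. Let $\mathbf j$ be a tuple of $i$ items. For each entry $j$ of $\mathbf j$ and each pool $\Pi\ni j$, inspect the items of $\Pi\setminus\{j\}$ in order and stop at the first infected one. Let $Z_{\mathbf j}$ be the set of infected items found, so that $|Z_{\mathbf j}|\le mi$. Let $I_{\mathbf j}$ indicate the event that all entries of $\mathbf j$ lie in $\sh(X)$ and $F(Z_{\mathbf j})\le y$.

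The outcome of the inspection determines $I_{\mathbf j}$. Given this outcome, the uninspected items are independently infected with probability $\rho$. So the conditional expectation of $U$ is at most $F(Z_{\mathbf j})$. Appending an entry to $\mathbf j$ can only enlarge $Z_{\mathbf j}$, and therefore
\[
\sum_j\E[I_{(\mathbf j,j)}]\le\E[I_{\mathbf j}U]\le y\,\E[I_{\mathbf j}] .
\]
Summing over tuples of length $\ell$, we obtain by induction
\[
\E[U^\ell\mathbf 1_\cG]\le\sum_{\mathbf j}\E[I_{\mathbf j}]\le y^\ell .
\]
By Markov's inequality, the probability in question is at most $(1-\eps b/(\mu+b))^\ell$. It remains to use $b/(\mu+b)\ge\delta/(1+\delta)$.
\end{proof}

\begin{lemma}\label{lem:F}
If $z\ge s$ and $|Z|\le z$, then
\[
F(Z)\le\mu+o(b)+O(\sqrt\lambda\,z^2)+|\sh(Z)| .
\]
\end{lemma}

\begin{proof}
The items with $h_Z(j)=0$ contribute at most $n\xi^m=\mu+o(b)$. At most $mz$ pools meet $Z$. So the items with $h_Z(j)=1$ contribute at most $mzq\lambda^{m-1}$, which is $O(zs\lambda^{m/2-1})=O(\sqrt\lambda z^2)$ by \eqref{eq:basic1}. At most $(mz)^2$ items lie in two of these pools. Each of them contributes at most $\lambda$, unless it lies in $\sh(Z)$.
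\end{proof}

The next two lemmas provide a union bound over sets of pools.

\begin{lemma}\label{lem:positive}
Let $\cA$ be a set of $N$ pools, where $s\le N=O(sL)$. All pools of $\cA$ are positive with probability at most $\exp(-(1-o(1))NL/m)$.
\end{lemma}

\begin{proof}
Let $d_j\le m$ be the number of pools of $\cA$ through $j$. At most $qN$ items have $d_j=1$, and at most $N^2$ have $d_j\ge2$. If all pools of $\cA$ are positive, then $\sum_{j\in X}d_j\ge N$. For $\theta>0$, this has probability at most
\[
e^{-\theta N}\prod_j\bigl(1-\rho+\rho e^{\theta d_j}\bigr)
\le\exp\bigl(-\theta N+\lambda Ne^\theta+\rho N^2e^{m\theta}\bigr).
\]
Choose $m\theta=\log(1/(\rho N))=L-\log(N/s)$. Then $\theta\le L/m$ and $\theta\sim L/m$, and the third term in the exponent equals $N$. By \eqref{eq:basic2}, we have $\lambda e^\theta=O(\lambda^{1/2-1/m})$, so the second term is $o(N)$.
\end{proof}

\begin{lemma}\label{lem:count}
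Let $N_0\asymp sL$ and $D\asymp s/L$. Call a set $\cA$ of pools \emph{dense} if each of its pools contains at least $D$ items spanned by $\cA$. Uniformly in $1\le N\le N_0$, there are at most $e^{o(NL)}$ dense sets of $N$ pools.
\end{lemma}

\begin{proof}
Define $\sigma>0$ by $\sigma^2D=16\log N_0$. By \eqref{eq:basic2}, $\sigma^2=O(s^{-1/3}\log s)$. A \emph{crossing} of a set $\cR$ of pools is an item which lies in at least two pools of $\cR$.

Let $\cA$ be dense of size $N$, and put each of its pools into $\cR$ independently with probability $\sigma$. Given $\Pi\in\cA$, pick $\lceil D\rceil$ spanned items in $\Pi$. Since $m\ge3$, we can pick two further pools through each of them. These $2\lceil D\rceil$ pools belong to $\cA$ and are distinct by (M3). So the number of crossings of $\cR$ in $\Pi$ dominates a binomial variable with parameters $\lceil D\rceil$ and $\sigma^2$. By the Chernoff bound, it is below $\sigma^2D/2$ with probability at most $e^{-\sigma^2D/8}=N_0^{-2}$. Also, $|\cR|\le2\sigma N$ with probability at least $1/2$. Hence there is a set $\cR$ of at most $2\sigma N$ pools such that every pool of $\cA$ contains at least $\sigma^2D/2$ crossings of $\cR$.

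There are at most $(t+1)^{2\sigma N}=e^{o(NL)}$ possibilities for $\cR$, by \eqref{eq:basic2} and $\sigma\log s\to0$. Each has at most $2\sigma^2N^2$ crossings, and each crossing lies in $m$ pools. So at most $4mN^2/D=O(NL^2)$ pools of the multipool contain $\sigma^2D/2$ or more crossings. The set $\cA$ consists of $N$ of these pools, which leaves $e^{O(N\log L)}$ possibilities.
\end{proof}

\begin{proof}[Proof of \eqref{eq:sharp}]
Fix $0<\eps<1/6$, and put
\[
\ell=\lceil2(1+1/\delta)sL/\eps\rceil,\qquad N_0=m^2\ell,\qquad D=\eps b/N_0 .
\]
By Lemma~\ref{lem:seed}, $P_b\le e^{-2sL}+\Prob(\cG^c)$.

If $\cG$ fails, some $Z\subseteq X$ with $|Z|\le m\ell$ has $F(Z)>\mu+(1-\eps)b$. Since $\sqrt\lambda L^2\to0$, Lemma~\ref{lem:F} gives $|\sh(Z)|\ge(1-2\eps)b$. The at most $N_0$ pools which meet $Z$ are positive and span $\sh(Z)$. Remove from this set, one at a time, any pool which contains fewer than $D$ of the currently spanned items. In total at most $N_0D=\eps b$ spanned items are lost. We are left with a dense set $\cA$ of $N\le N_0$ positive pools which spans at least $b'=(1-3\eps)b$ items.

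Each spanned item accounts for $\binom m2$ pairs of pools of $\cA$, and no pair is used twice. Thus $N\ge\sqrt{m(m-1)b'}$. If the multipool is layered and $\cA$ has $N_i$ pools in layer $i$, then $N_iN_{i'}\ge b'$ for $i\ne i'$. So $N_i+N_{i'}\ge2\sqrt{b'}$, and averaging over the pairs gives $N\ge m\sqrt{b'}$. In both cases $N\ge m\kappa\sqrt{b'}\ge s$. By Lemmas~\ref{lem:positive} and~\ref{lem:count},
\[
\Prob(\cG^c)\le\sum_{m\kappa\sqrt{b'}\le N\le N_0}e^{-(1-o(1))NL/m}
\le\exp\bigl(-(\kappa\sqrt{1-3\eps}-o(1))\,sL\bigr).
\]
As $\eps$ is arbitrary, \eqref{eq:sharp} follows.
\end{proof}

\section{Bounding the tail from below}\label{sec:lower}

In this section we complete the proof of Theorem~\ref{thm:sharp} and prove Theorem~\ref{thm:exponents}(a). As in \cite{HMS22}, we use that $\Tfp\le n$. This implies, for every event $\cE$ of positive probability,
\begin{equation}\label{eq:reverse}
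P_b\ge\Prob(\cE)\,\frac{\E[\Tfp\mid\cE]-\mu-b}{n}.
\end{equation}
We also need the following colouring theorem.

\begin{proposition}[Pippenger--Spencer \cite{PS89}, Kahn \cite{Kah96}]\label{prop:PS}
For every $m$ and $\eta>0$ the following holds for all large $\Delta$. Suppose that an $m$-uniform hypergraph has maximum degree at most $\Delta$ and that any two edges share at most one vertex. Then its edges can be split into at most $(1+\eta)\Delta$ matchings.
\end{proposition}

\begin{lemma}\label{lem:sub}
Assume \eqref{eq:R} and fix $\eps>0$. Let $\cA$ be a set of $N\asymp s$ pools, and let $E$ be a set of at least $(1+\eps)b$ items spanned by $\cA$. Suppose that every pool of $\cA$ contains exactly $g\asymp s$ items of $E$. Then
\[
P_b\ge\exp\bigl(-(1+o(1))NL/m\bigr).
\]
\end{lemma}

\begin{proof}
Note that $|E|=Ng/m=O(b)$. Fix a small $\eta>0$ and then a large constant $\Delta$. Let $\cE$ be the event that $X\cap E$ contains $u=\lceil(1-5\eta)N/m\rceil$ items no two of which share a pool.

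Put each item of $E$ into a set $X^*$ independently with probability $\Delta/g$. Discard all items of $X^*$ which lie in a pool with more than $(1+\eta)\Delta$ items of $X^*$. By Chebyshev's inequality, a given item of $X^*$ is discarded with probability at most $\eta$. So the number $R$ of remaining items satisfies
\[
R\le(1+\eta)\Delta N/m\qquad\text{and}\qquad\E[R]\ge(1-\eta)\Delta N/m .
\]
Markov's inequality for $(1+\eta)\Delta N/m-R$ shows that $R\ge(1-3\eta)\Delta N/m$ with probability at least $1/2$. View the remaining items as edges on the vertex set $\cA$. By Proposition~\ref{prop:PS} they split into at most $(1+\eta)^2\Delta$ matchings, and if $R$ is this large, one matching has at least $u$ items. We can generate $X\cap E$ by keeping each item of $X^*$ independently with probability $\rho g/\Delta<1$. Hence
\[
\Prob(\cE)\ge\tfrac12(\rho g/\Delta)^u\ge\exp\bigl(-(1+o(1))NL/m\bigr).
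\]

On $\cE$, at most $5\eta N$ pools of $\cA$ are negative. So at least $(1-5\eta m)|E|$ items of $E$ are flagged. Few of them are infected: since $\log(1/\rho)\ge L$ and $|E|/N\to\infty$,
\[
\Prob(|X\cap E|\ge\eta|E|)\le2^{|E|}\rho^{\eta|E|}=o(\Prob(\cE)),
\]
and therefore $\E[\,|X\cap E|\mid\cE]\le2\eta|E|$. For $j\notin E$, the events $\cE$ and $\{j\in\sh(X)\}$ are increasing and do not involve the state of $j$. By Harris' inequality, $j$ is a false positive with conditional probability at least $(1-\rho)\xi^m$. Altogether,
\[
\E[\Tfp\mid\cE]\ge\mu+(1-5\eta m-2\eta-\xi^m)|E|\ge\mu+(1+\eps/2)b
\]
if $\eta$ is small enough. The claim follows from \eqref{eq:reverse} and $n/b\le e^{O(L)}$.
\end{proof}

\begin{proof}[Proof of the optimality in Theorem~\ref{thm:sharp}]
Fix a prime power $r\ge m$. Take a Reed--Solomon multipool with $q=Q=r^d$ and $M\subseteq\F_r$. Let $V\subseteq\F_q$ be an $\F_r$-subspace with $g$ elements. The $N=mg$ pools $\Pi_{a,c}$ with $c\in V$ span $E=V\times V$, and each contains $g$ items of $E$. For $b=g^2/(1+\eps)$, Lemma~\ref{lem:sub} gives $-\log P_b\le(\sqrt{1+\eps}+o(1))sL$.

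Now let $m$ be a prime power. Take the affine lines of $\F_m^d$ as items and, for each point, the set of lines through it as a pool. This is a multipool with $q=(m^d-1)/(m-1)$. Let $\cA$ correspond to a subspace with $N$ points, and let $E$ be the set of lines in this subspace. Then
\[
g=\frac{N-1}{m-1}\qquad\text{and}\qquad|E|=\frac{N(N-1)}{m(m-1)} .
\]
For $b=|E|/(1+\eps)$ we obtain $-\log P_b\le(\sqrt{(1+\eps)(1-1/m)}+o(1))sL$.

Both bounds hold whenever \eqref{eq:R} does, for example for $g\asymp\sqrt q$ and $\rho=q^{-2}$. Since $\eps$ is arbitrary, neither constant can be increased.
\end{proof}

For the tail exponent, it is enough to plant one set of infected items.

\begin{lemma}\label{lem:plant}
Assume \eqref{eq:P} and fix $0<\gamma\le1$. If there is a set $Z$ with $|Z|\le b^{\gamma+o(1)}$ and $|\sh(Z)\setminus Z|\ge2b$, then $\tau\le\gamma+o(1)$.
\end{lemma}

\begin{proof}
Since $\xi\le q^{-\alpha+o(1)}$, we have $\xi^m|Z|=o(b)$. Hence
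\[
\E[\Tfp\mid Z\subseteq X]=(1-\rho)\sum_{j\notin Z}\xi^{m-h_Z(j)}\ge\mu+(2-o(1))b .
\]
By \eqref{eq:reverse}, $P_b\ge\rho^{|Z|}b/(2n)$. Both $\log(1/\rho)$ and $\log n$ are $b^{o(1)}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:exponents}(a)]
The lower bound on $\tau$ follows from \eqref{eq:sharp}. For the upper bound we find two sets to which Lemma~\ref{lem:plant} applies.

At prevalence $1/2$, the expected number of false positives exceeds $n/3$. So some set of infected items causes at least $\lceil2b\rceil$ of them. Choose $\lceil2b\rceil$ of these false positives and keep one infected item in each of their pools. This gives a set $Z$ with $|Z|\le m\lceil2b\rceil$, so $\tau\le1+o(1)$.

At prevalence $\rho'=2(b/n)^{1/m}/q$, the expected number of false positives is $(2^m+o(1))b$. The expected number of infected items is
\[
\rho'n=q^{1-(2-\beta)/m+o(1)}=b^{(m-2+\beta)/(m\beta)+o(1)} .
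\]
More than $2\rho'n$ items are infected with probability at most $e^{-\rho'n/3}=o(1/n)$. So some set $Z$ with $|Z|\le2\rho'n$ causes at least $2b$ false positives. If $\tau^*<1$, this gives $\tau\le\tau^*+o(1)$.
\end{proof}

\section{Construction of pooling matrices with heavy and light tails}\label{sec:designs}

In this section we prove the remaining parts of Theorem~\ref{thm:exponents}, Corollary~\ref{cor:alarm} and Theorem~\ref{thm:nets}.

\subsection{Reed--Solomon multipools}

Every choice of slopes admits almost invariant sets of every size.

\begin{lemma}\label{lem:folner}
For every $m$ and $\eps>0$ there is a constant $C$ with the following property. For every finite field $\F_Q$, all $a_1,\dots,a_m\in\F_Q$ and all $1\le g\le Q$, there is a set $B\subseteq\F_Q$ with
\[
|B|\ge g\qquad\text{and}\qquad|B-a_iB|\le Cg^{1+\eps}\quad(1\le i\le m).
\]
\end{lemma}

\begin{proof}
If $g>Q/2$, take $B=\F_Q$. Now let $g\le Q/2$. Let $B_k$ be the set of values $f(a_1,\dots,a_m)$, where $f$ is an integer polynomial with degree at most $k$ in each variable and coefficients in $[-2^k,2^k]$. Then
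\[
|B_0|\ge2,\qquad B_k-a_iB_k\subseteq B_{k+1},\qquad\log|B_k|\le(k+1)^m\log(2^{k+1}+1).
\]
As $\log|B_k|$ cannot grow geometrically for long, there is a $k$, bounded in terms of $m$ and $\eps$, with $|B_{k+1}|\le|B_k|^{1+\eps}$. In particular, $2\le|B_k|\le C_0$ for a constant $C_0=C_0(m,\eps)$.

Let $w$ be minimal with $H:=|B_k|^w\ge2g$, so that $H\le2C_0g$. For uniformly random $u_1,\dots,u_w\in\F_Q$, consider the map $x\mapsto\sum_l u_lx_l$ on $B_k^w$. Two distinct tuples have the same image with probability $1/Q$. So for some choice of the $u_l$, at most $H+H^2/Q$ ordered pairs of tuples have the same image. By the Cauchy--Schwarz inequality, the image $B=u_1B_k+\dots+u_wB_k$ has at least $(1/H+1/Q)^{-1}\ge g$ elements. Finally,
\[
B-a_iB\subseteq u_1B_{k+1}+\dots+u_wB_{k+1},
\]
and this set has at most $H^{1+\eps}\le(2C_0g)^{1+\eps}$ elements.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:exponents}(b)]
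Here $Q=n/q=q^{1+o(1)}$. Fix $0<\eps<1$, and apply Lemma~\ref{lem:folner} to the finite slopes with $g=\sqrt{3bQ/q}=b^{1/2+o(1)}\le Q$. By averaging, there is an $x_0\in\F_Q$ with $|(x_0+B)\cap S|\ge|B|q/Q$. Hence
\[
E=\bigl((x_0+B)\cap S\bigr)\times B
\]
is a set of at least $3b$ items. A pool $\Pi_{a,c}$ which meets $E$ has $c\in B-aB-ax_0$. At most $|B|\le Cg^{1+\eps}$ vertical pools meet $E$.

Let $Z$ contain one item from each pool which meets $E$. Then $|Z|\le mCg^{1+\eps}\le b$ and $E\setminus Z\subseteq\sh(Z)$. Lemma~\ref{lem:plant} gives $\tau\le(1+\eps)/2+o(1)$. Together with part (a), this proves the claim.
\end{proof}

\subsection{Multipools with the lightest tail}

We build the layers one after another, using equitable colourings.

\begin{proposition}[Hajnal--Szemer\'edi \cite{HS70}]\label{prop:HS}
A graph with $qQ$ vertices and maximum degree less than $Q$ has a proper colouring with $Q$ colours in which each colour is used exactly $q$ times.
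\end{proposition}

\begin{lemma}\label{lem:light}
There is a constant $C=C(m)$ such that for large $q$ and all $Q\ge8mq$, some layered multipool with pool size $q$ and $n=qQ$ items satisfies
\begin{equation}\label{eq:light}
|\{j\notin Z\mid h_Z(j)\ge i\}|\le C\bigl(n(|Z|/Q)^i+|Z|\log n\bigr)
\end{equation}
for all sets $Z$ of items and all $1\le i\le m$.
\end{lemma}

\begin{proof}
Suppose that fewer than $m$ layers have been chosen. Join two items if they share a pool in one of them. This graph has maximum degree at most $(m-1)(q-1)<Q$. Choose $\chi$ uniformly among the colourings of Proposition~\ref{prop:HS}, and take its colour classes as the next layer. After $m$ steps we have a layered multipool.

We claim that for every set $J$ of at most $n/2$ items, every item $j\notin J$ and every colour $c$,
\begin{equation}\label{eq:spread}
\Prob\bigl(\chi(j)=c\bigm|\chi|_J,\ \text{earlier layers}\bigr)\le4/Q .
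\end{equation}
Indeed, let $\chi(j)=c$. We can swap the colours of $j$ and an item $j'\notin J$ provided that $\chi(j')\ne c$, no neighbour of $j$ has colour $\chi(j')$, and no neighbour of $j'$ has colour $c$. These conditions exclude at most $|J|+2mq^2\le3n/4$ items $j'$. Conversely, each colouring arises from at most $q$ such swaps, because $j'$ has colour $c$ afterwards. Double counting bounds the probability by $q/(n/4)=4/Q$.

Now let $1\le z=|Z|\le Q$, since \eqref{eq:light} is trivial otherwise. Fix $i$ layers, and let $Y$ count the items outside $Z$ which share a pool with an item of $Z$ in each of these layers. Put
\[
k=\lceil e^2n(4z/Q)^i+3z\log n\rceil .
\]
If $k>n/4$, then $Y<4k$. Otherwise $z+k\le n/2$. In each layer we reveal first the colours of $Z$ and then those of $k$ given items, one at a time. By \eqref{eq:spread},
\[
\Prob(Y\ge k)\le\binom nk(4z/Q)^{ik}\le e^{-k}\le n^{-3z}.
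\]
The sum over all $Z$ and all sets of layers is at most $2^m\sum_{z\ge1}n^{-2z}<1$. So some multipool satisfies $Y<4k$ in all cases. Summing over the sets of $i$ layers gives \eqref{eq:light}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:exponents}(c)]
Take the multipool of Lemma~\ref{lem:light}. Fix $0<\eta<\tau^*$, and put $\ell=\lceil b^{\tau^*-\eta}\rceil$ and $z=m\ell$. For $|Z|\le z$, \eqref{eq:light} gives
\[
F(Z)\le n\xi^m+z+C\sum_{i=1}^m\lambda^{m-i}\bigl(n(z/Q)^i+z\log n\bigr).
\]
By the definition of $\tau^*$, we have $z\log n=o(b)$ and $z/Q=o((b/n)^{1/m})$. By \eqref{eq:basic1}, $\lambda=O((b/n)^{1/m})$. Thus $F(Z)\le\mu+o(b)$, and the event $\cG$ of Lemma~\ref{lem:seed} with $\eps=1/2$ always holds. That lemma gives $\tau\ge\tau^*-\eta-o(1)$, and part (a) gives the matching upper bound.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:alarm}]
In a Reed--Solomon multipool, Theorem~\ref{thm:exponents}(b) gives
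\[
\Prob(T\ge b)\ge P_b=\exp\bigl(-q^{\beta/2+o(1)}\bigr).
\]
For fixed $0<\eps<1$, the Chernoff bound gives
\[
\Prob\bigl(\bigl||X|-\rho n\bigr|>\eps\rho n\bigr)\le2e^{-\eps^2\rho n/3}=\exp\bigl(-q^{1-\alpha+o(1)}\bigr).
\]
Since $\beta/2<1-\alpha$, the second probability is negligible compared with the first. This proves (a).

In the multipool of Lemma~\ref{lem:light}, $T\le|X|+C(n(|X|/Q)^m+|X|\log n)$. So $T\ge b$ forces $|X|\ge b^{\tau^*-o(1)}$. The assumptions on $\beta$ give $\beta\tau^*=\min\{\beta,1-(2-\beta)/m\}>1-\alpha$, which proves (b).
\end{proof}

\subsection{Non-commuting slopes}

The next statement is the combination of the Balog--Szemer\'edi--Gowers theorem \cite[Section~2.5]{TV06} with the polynomial Freiman--Ruzsa theorem \cite{GGMT24}. The \emph{energy} of a set $B$ is the number of solutions of $x_1-x_2=x_3-x_4$ in $B$.

\begin{proposition}\label{prop:PFR}
For every prime $p$ there is a constant $C_p$ such that the following holds. If $K\ge2$ and a non-empty set $B\subseteq\F_p^d$ has energy at least $|B|^3/K$, then there is a subspace $V$ with $|V|\le|B|$ such that some coset of $V$ contains at least $K^{-C_p}|B|$ elements of $B$.
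\end{proposition}

Let $W=\F_p^d$ and $q=p^d$, and take $W\times W$ as the set of items $(x,y)$. Given linear maps $A_1=0$, $A_2=\mathrm{Id}$, $A_3,\dots,A_{m-1}$ of $W$, the layers are the level sets of $x$ and of the functions $y-A_ix$. If all differences $A_i-A_{i'}$ with $i\ne i'$ are invertible, this is a layered $(q^2,q,m)$-multipool.

\begin{lemma}\label{lem:expander}
Let $m\ge5$ and $p\ge m^2$. For large $d$, the maps can be chosen such that all their differences are invertible and every subspace $V\subseteq W$ satisfies
\begin{equation}\label{eq:expander}
\max_{i\in\{3,4\}}\frac{|V|}{|V\cap A_iV|}\ge\min\{|V|,q/|V|\}^{1/4}.
\end{equation}
\end{lemma}

\begin{proof}
Choose $A_3,\dots,A_{m-1}$ independently and uniformly. A uniform matrix is singular with probability at most $1/(p-1)$. So all $\binom{m-1}2$ differences are invertible with probability at least $1/2$.

We use that a space of dimension $d$ has at most $4p^{v(d-v)}$ subspaces of dimension $v$. Let $\dim V=v$ with $0<v<d$, and put $w=\lfloor\min\{v,d-v\}/4\rfloor$. For $i\in\{3,4\}$, the map $V\to W/V$ induced by $A_i$ is uniform. If its rank is at most $w$, it vanishes on a subspace of dimension $v-w$. This has probability at most
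\[
4p^{w(v-w)}p^{-(v-w)(d-v)}\le4p^{-9v(d-v)/16}.
\]
So the probability that both ranks are at most $w$ for some such $V$ is at most $\sum_{0<v<d}64p^{-v(d-v)/8}=o(1)$. For invertible $A_i$, the rank equals $v-\dim(V\cap A_iV)$. This gives \eqref{eq:expander}, which is trivial for $v\in\{0,d\}$.
\end{proof}

\begin{lemma}\label{lem:saving}
There is a constant $c=c(p)>0$ such that in the multipool of Lemma~\ref{lem:expander}, all $Z$ with $|Z|\le z$, where $1\le z\le q$, satisfy
\[
|\sh(Z)|\le2z^2\min\{z,q/z\}^{-c}.
\]
\end{lemma}

\begin{proof}
On $\sh(Z)$, each of the functions $x$ and $y-A_ix$ takes at most $z$ values. In particular $|\sh(Z)|\le z^2$. We may assume that $\sh(Z)$ is non-empty and write $|\sh(Z)|=2z^2/K$ with $K\ge2$.

Delete all points whose $x$-value occurs fewer than $z/K$ times. A set $E$ of at least $z^2/K$ points remains. Let $B$ and $B'$ be its sets of $x$-values and $y$-values, so that $z/K\le|B|\le z$ and $|B'|\le z$. Since $y-x$ takes at most $z$ values, at least $z^3/K^2$ ordered pairs of points of $E$ satisfy $x-x'=y-y'$. By the Cauchy--Schwarz inequality, the product of the energies of $B$ and $B'$ is at least $z^6/K^4$. Hence $B$ has energy at least $z^3/K^4$.

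Proposition~\ref{prop:PFR} gives a subspace $V$ with $|V|\le z$ and a coset $x_0+V$ which contains at least $z/K^{O(1)}$ elements of $B$. So
\[
E'=\{(x,y)\in E\mid x\in x_0+V\}
\]
has at least $z^2/K_1$ points, where $1\le K_1\le K^{O(1)}$. Call $y$ \emph{popular} if it occurs in at least $z/(2K_1)$ points of $E'$. At most $z$ values of $y$ occur, each at most $z$ times. So there are at least $z/(2K_1)$ popular values.

Let $i\in\{2,3,4\}$, so that $A_i$ is invertible. If $y$ is popular, the points $(x,y)\in E'$ give at least $z/(2K_1)$ different values $y-A_ix$, all in the coset $y-A_ix_0+A_iV$. There are at most $z$ such values in total. Hence the popular values lie in at most $2K_1$ cosets of $A_iV$. Since $A_2V=V$, they lie in at most $4K_1^2$ cosets of $V\cap A_iV$. Therefore
\[
\frac z{8K_1^3}\le|V\cap A_iV|\le|V|\le z\qquad(i=3,4).
\]
Now \eqref{eq:expander} yields $\min\{z/(8K_1^3),q/z\}\le(8K_1^3)^4$. Thus $\min\{z,q/z\}\le K^{O(1)}$, which is the claim.
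\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:nets}]
Take the multipool of Lemma~\ref{lem:expander}. Choose $\eta>0$ so small that
\[
2\beta\eta<\min\{\alpha/2,\ c\beta/2,\ c(1-\beta/2-\beta\eta)\},
\]
and put $\ell=\lceil b^{1/2+\eta}\rceil$ and $z=m\ell$. Then $s\le z\le q$ and $z^2=b\,q^{2\beta\eta+o(1)}$. By Lemmas~\ref{lem:F} and~\ref{lem:saving}, every set $Z$ with $|Z|\le z$ has $F(Z)\le\mu+o(b)$. So the event $\cG$ of Lemma~\ref{lem:seed} with $\eps=1/2$ always holds, and $\tau\ge1/2+\eta-o(1)$.
\end{proof}

\end{document}
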